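# Monotone Product Unit Networks with Two Inputs and Quadratic Fat-Shattering Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmitt proved that product unit networks of constant depth can have superlinear VC dimension, and asked for bounds in terms of the fat-shattering dimension and covering numbers. We answer this for monotone networks, in which all weights are nonnegative, those of each linear unit sum to at most 1, and the inputs lie in (0,1]. For depth $L\ge3$ and $W\ge40L$ weights, the largest fat-shattering dimension at any fixed margin below 1/2 is $\Theta(WL\log(W/L))$. Without a bound on the depth it is $\Theta(W^2)$. The upper bound allows exponents of any size. The lower bound holds with arbitrarily small weights, on correspondingly small inputs, and two input nodes suffice if $L\ge9$. We also show that a single product unit with $n$ inputs of arbitrary sign has pseudo dimension $2n$, which corrects the published value $n$.

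## 1 Introduction

A product unit, introduced by Durbin and Rumelhart [8], multiplies powers of its inputs and has the exponents as its weights. Schmitt [14] constructed networks of product and linear units with two hidden layers, $k$ nodes, $W$ weights, and VC dimension $\Omega(W\log k)$. He left open whether this is tight. He also proposed to study the fat-shattering dimension and covering numbers, which can give better generalization bounds.

The known bounds for product unit networks are far apart. The method of Koiran and Sontag [13] gives VC dimension $\Omega(W^2)$ at unbounded depth. Bartlett, Harvey, Liaw, and Mehrabian [3] proved the lower bound $\Omega(WL\log(W/L))$ for ReLU networks of depth $L$. Since $|y|=(y^2)^{1/2}$, it carries over to product unit networks with signed weights. The general upper bound is $O(W^2k^2)$ [15], obtained by the method of Karpinski and Macintyre [12].

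For summing units, a margin changes the picture. Bartlett [2] showed that with Lipschitz activations and weights of bounded $\ell_1$ norm, the fat-shattering dimension at a given depth is bounded independently of the number of hidden units (see also [10]). This theory does not cover product units, since $y\mapsto y^w$ has no Lipschitz constant that is uniform in $w$.

We consider networks in which every unit is nondecreasing and maps the unit cube into the unit interval. We call them *monotone*. If the exponents are integers, their fat-shattering dimension at margin $\gamma$ is $O(n/\gamma^2)$ for $n$ inputs, whatever their size and depth. We show that real exponents raise it to $\Omega(WL\log(W/L))$, already for two inputs and for weights as small as desired. Thus no bound on the norms of the weights can replace the size of the network. We then prove a matching upper bound, which needs no restriction on the size of the exponents. In particular, $W\log W$ is the exact order for monotone networks at every fixed depth $L\ge3$ and fixed margin. Our upper bound concerns the fat-shattering dimension only, and does not determine the VC dimension.

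The lower bound uses bit extraction [3, 4] and the folding of intervals, as in Telgarsky [16]. That sums become maxima on a logarithmic scale is also familiar; see [6] for neural networks. We take logarithms twice, so that linear units become minima and product units become maxima. Bits must then be extracted without ever scaling a signal or adding two signals. The upper bound shows that the output is nearly determined by products of parameters along paths. This reduces the count to an arrangement of hyperplanes.

## 2 Monotone Networks and Fat-Shattering Dimension

A *network* is a directed acyclic graph with $n$ input nodes, a constant node of value 1, and one output node. Every node other than the input and constant nodes is a *unit*. A unit with inputs $y_1,\dots,y_p$, where $p\ge1$, is either a *product unit* or a *linear unit*, computing

$$y_1^{w_1}\cdots y_p^{w_p}\qquad\text{or}\qquad w_1y_1+\dots+w_py_p .$$

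We put $0^0=1$. Thresholds are weights on connections from the constant node, so the number of weights equals the number of connections. Connections may skip layers. The *depth* is the length of a longest path to the output node.

An assignment of weights is *monotone* if all weights are nonnegative and the weights of each linear unit sum to at most 1. Except in Section 5, inputs are taken from $(0,1]^n$. All node values then lie in $[0,1]$.

A class $\mathcal F$ of real functions *$\gamma$-shatters* a finite set $S$ if there are *witnesses* $r_x$, $x\in S$, with the following property. For every dichotomy $(S_0,S_1)$ of $S$, some $f\in\mathcal F$ satisfies $f(x)\ge r_x+\gamma$ on $S_1$ and $f(x)\le r_x-\gamma$ on $S_0$. For $\gamma>0$, the *fat-shattering dimension* $\mathrm{fat}_\gamma(\mathcal N)$ is the largest size of a set that is $\gamma$-shattered by the network $\mathcal N$ with monotone weights. The *pseudo dimension* of a class is defined in the same way, with the conditions $f(x)\ge r_x$ and $f(x)<r_x$. If all witnesses equal one given threshold, it becomes the *VC dimension*.

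We write $\log$ for the logarithm to base 2, and use two standard facts [1, Chapters 3 and 11].

- *Sauer's lemma.* A class of VC dimension $d$ induces at most $\sum_{i\le d}\binom Ni$ dichotomies on $N$ points.
- The points of $\mathbb R^d$ have at most $(N+1)^d$ membership patterns with respect to $N$ closed halfspaces. They have all $2^N$ patterns only if $N\le d$. Here the empty set and $\mathbb R^d$ count as halfspaces.

## 3 Lower Bounds for Monotone Networks

The main construction needs only two input nodes.

**Theorem 1.** *Let $L\ge9$ and $W\ge40L$. There is a network $\mathcal N$ with two input nodes, at most $W$ weights, and depth at most $L$ such that for every $\gamma<1/2$*

$$\mathrm{fat}_\gamma(\mathcal N)\ \ge\ \Big\lfloor \frac W{14}\Big\rfloor\cdot\Big\lfloor\frac{L-7}2\Big\rfloor\cdot\Big\lfloor\log\frac W{20L}\Big\rfloor .$$

*For every $\eta\in(0,1]$, the bound still holds if the weights of each unit must sum to at most $\eta$ and all witnesses must equal $1/2$.*

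With logarithmically many input nodes, a superlinear bound holds for the layer structure of [14].

**Theorem 2.** *Let $r\ge3$ and $k=2^r$. There is a network $\mathcal N$ with $3r$ input nodes and at most $4kr$ weights such that $\mathrm{fat}_\gamma(\mathcal N)\ge kr^2/10$ for every $\gamma<1/2$. It has $k$ product units in the first hidden layer, one linear unit in the second, and a product unit as output node. The last sentence of Theorem 1 applies here as well.*

Both proofs use an auxiliary model. A *min-max circuit* has real inputs and gates of the form

$$v=\min_i\ \max_j\ (v_{ij}+a_{ij}),$$

where the $v_{ij}$ are inputs or earlier gates, and the *shifts* $a_{ij}$ are adjustable real numbers. Its *size* is the number of maxima plus the number of shifts. Inputs have level 0, and the level of a gate is one more than the largest level among its arguments. The *height* is the level of the output gate. Gates that do not feed the output are deleted. The circuit *separates* a set if, for every dichotomy $(S_0,S_1)$, some shifts make the output at most $-1$ on $S_1$ and at least $1$ on $S_0$.

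**Lemma 3.** *Suppose that a min-max circuit with $n$ inputs, size $E$, and height $\lambda\ge1$ separates $m$ points. Replace every maximum by a product unit and every minimum by a linear unit, and append a product unit as output node. The resulting network has $E+1$ weights and depth $2\lambda+1$. For all $\gamma<1/2$ and $\eta\in(0,1]$, it $\gamma$-shatters $m$ points of $(0,1)^n$ with witnesses $1/2$, using positive weights that sum to at most $\eta$ in each unit.*

*Proof.* Fix suitable shifts for each dichotomy. Let $B$ bound the absolute values of all shifts, inputs, and gate values that occur. Put

$$\varepsilon=\tfrac12-\gamma,\qquad K=E+1,\qquad Q=K^\lambda/\varepsilon,\qquad c_l=(EQ^B/\eta)^{\lambda+1-l}\quad(0\le l\le\lambda).$$

We map each input value $u$ to $\exp(-c_0Q^u)$. This map is injective and does not depend on the dichotomy.

Consider a gate of level $l$. An argument of level $l'<l$ with shift $a$ receives the exponent $Q^ac_l/c_{l'}$, which is at most $\eta/E$. A linear unit with $p$ inputs receives the weights $\eta/p$. The output unit receives the exponent $1/c_\lambda\le\eta$. Hence the weights of each unit sum to at most $\eta$.

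We show by induction that an input or gate of level $l$ and value $v$ corresponds to a node of value $e^{-\varphi}$, where

$$c_lQ^v\le\varphi\le K^lc_lQ^v. \tag{1}$$

This is clear for $l=0$. For a gate of level $l\ge1$, let $t_i$ be the value of its $i$-th maximum, and let $e^{-\varphi_i}$ be the value of the corresponding product unit. Then $\varphi_i$ is a sum of at most $E$ terms, and the induction hypothesis gives

$$c_lQ^{t_i}\le\varphi_i\le EK^{l-1}c_lQ^{t_i}.$$

The linear unit computes $e^{-\varphi}=(\eta/p)\sum_ie^{-\varphi_i}$, so

$$\min_i\varphi_i\le\varphi\le\min_i\varphi_i+\ln(p/\eta).$$

Moreover, $\ln(p/\eta)\le E/\eta=c_\lambda Q^{-B}\le c_lQ^v$. Since $v=\min_it_i$ and $EK^{l-1}+1\le K^l$, we obtain (1).

Now let $v$ be the output of the circuit. By (1), the output of the network lies between $\exp(-K^\lambda Q^v)$ and $\exp(-Q^v)$. If $v\le-1$, it is at least $e^{-\varepsilon}\ge1/2+\gamma$. If $v\ge1$, it is at most $e^{-Q}\le\varepsilon=1/2-\gamma$. □

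The next lemma stores $hr$ bits in each of $k$ numbers and reads them by folding the real line.

**Lemma 4.** *For all natural numbers $k,h,r\ge1$, there is a min-max circuit with two inputs, size less than $7k+20h2^r$, and height at most $h+3$ that separates $khr$ points.*

*Proof.* We carry each intermediate value together with its negative. Let $A=\{a_1<\dots<a_t\}$. From $s$ and $-s$ we obtain

$$\mathrm{dist}(s,A)=\min_i\max(s-a_i,\ a_i-s),$$

$$-\mathrm{dist}(s,A)=\min\Big(s-a_1,\ \min_{i<t}\max(a_i-s,\ s-a_{i+1}),\ a_t-s\Big).$$

In the second formula, the entry for the interval containing $s$ equals $-\mathrm{dist}(s,A)$, and the other entries are nonnegative. We call this pair of gates a *fold* at $A$. It has size at most $7t$ and adds one level.

Put $b=hr$ and $G=2^{b+2}$. For an odd integer $\theta$ with $0<\theta<G/2$, define

$$d_j(\theta)=\mathrm{dist}(\theta,2^{j+2}\mathbb Z),\qquad 0\le j\le b.$$

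These numbers are odd. They satisfy $d_0=1$, $d_b=\theta$, and $d_{j-1}=\min(d_j,2^{j+1}-d_j)$. Hence $d_j$ is determined by $d_{j-1}$ and by whether $d_j<2^j$. The set

$$J(\theta)=\{j\in\{1,\dots,b\}:d_j(\theta)<2^j\}$$

therefore determines $\theta$. (This is the reflected binary code.) As there are $2^b$ values of $\theta$, every subset of $\{1,\dots,b\}$ occurs as some $J(\theta)$.

Let $H=2(b+1)G$. We separate the points $(u,-u)$ with

$$u=iH+jG,\qquad 1\le i\le k,\quad 1\le j\le b.$$

Given a dichotomy, choose $\theta_i$ so that $j\in J(\theta_i)$ if and only if the point with indices $(i,j)$ lies in $S_1$. On this point the circuit works as follows.

1. Fold $u$ at $\{H-\theta_1,\ 2H-\theta_2,\ \dots,\ kH-\theta_k\}$. The $i$-th element lies to the left of $u$, at distance less than $H/2$. The next one, if it exists, lies to the right, at distance greater than $H/2$. So the result is $s=jG+\theta_i$.

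2. Fold $s$ at $\{G,2G,\dots,bG\}$. The result is $\theta_i=d_b(\theta_i)$.

3. For $l=b,b-r,\dots,r$ in turn, compute $d_{l-1},\dots,d_{l-r}$ from $d_l$ in parallel. Since $d_l\equiv\pm\theta_i\pmod{2^{l+2}}$, we obtain $d_{l-t}$ by folding $d_l$ at the $2^{t-1}+1\le 2^t$ multiples of $2^{l-t+2}$ in $[0,2^{l+1}]$.

4. Output
$$\min_{1\le l\le b}\ \max\big(lG-s,\ \ s-lG-G/2,\ \ d_l-2^l\big).$$

In step 4, for $l\ne j$ one of the first two arguments is at least 1. For $l=j$ both are at most $-1$, and the third is an odd integer. So the output is at most $-1$ if $j\in J(\theta_i)$, and at least 1 otherwise.

The four steps use at most $1+1+h+1$ levels. Each of the $h$ rounds of step 3 has size less than $14\cdot2^r$. The total size is therefore less than $7k+7b+14h2^r+4b$. The claim follows from $b\le h2^{r-1}$. □

*Proof (Theorem 1).* Apply Lemmas 4 and 3 with $k=\lfloor W/14\rfloor$, $h=\lfloor(L-7)/2\rfloor$, and $r=\lfloor\log(W/(20L))\rfloor$. All three numbers are positive. The network has depth at most $2h+7\le L$, and at most $7k+20h2^r\le W/2+W/2$ weights. □

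Only the exponents of the first hidden layer depend on the dichotomy. The functions computed are concave as well as nondecreasing, because every unit has both properties when its weights sum to at most 1.

The inputs produced by Lemma 3 are extremely small. If large exponents are allowed in the first hidden layer, they can be moved into $[1/2,1)^2$. To do so, raise them to a small power $\alpha>0$ and divide those exponents by $\alpha$.

For Theorem 2 we use a single gate, which describes a union of orthants. Such unions are known to gain a logarithmic factor in VC dimension (see [7] and its references). We include a short argument, with a product set like the one in [14].

*Proof (Theorem 2).* The inputs are $u_i,u_i',z_i$ for $1\le i\le r$. We take $N=kr^2$ points, indexed by $(i,a,j)$ with $1\le i,j\le r$ and $1\le a\le k$. The point $(i,a,j)$ has $u_i=2a$, $u_i'=-2a$, and $z_j=1$. Its other $u$- and $u'$-coordinates are $-2k$, and its other $z$-coordinates are $-1$.

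Let $\pi_1,\dots,\pi_r$ be bijections from the subsets of $\{1,\dots,r\}$ to $\{1,\dots,k\}$. For each subset $J$, take the maximum of the numbers

$$u_l-2\pi_l(J)-1,\quad u_l'+2\pi_l(J)-1\quad(1\le l\le r),\qquad z_l\quad(l\notin J).$$

On the point $(i,a,j)$, this maximum is $-1$ if $\pi_i(J)=a$ and $j\in J$. Otherwise it is at least 1. So the minimum over $J$ is $-1$ if $j\in\pi_i^{-1}(a)$, and at least 1 otherwise.

Different choices of the bijections give different dichotomies. Their number is $(k!)^r\ge(k/e)^{kr}\ge2^{N/2}$, since $r\ge3$. The binary entropy of $1/10$ is less than $1/2$, so $\sum_{i\le N/10}\binom Ni<2^{N/2}$. By Sauer's lemma, the gate separates more than $N/10$ of the points. Its size is at most $k(3r+1)<4kr$, and Lemma 3 completes the proof. □

## 4 Matching Upper Bound

We now show that these constructions are optimal up to a constant factor, however large the exponents are allowed to be.

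**Theorem 5.** *Let $\mathcal N$ have at most $W$ weights and depth at most $L\le W$, and let $0<\gamma\le1$. For any $m$ points of $(0,1]^n$ there is a set of at most*

$$\Big(\frac{10m}{\gamma}\Big(\frac{43W}L\Big)^{2L}\Big)^{3W}$$

*functions such that, on these points, every function computed by $\mathcal N$ with monotone weights is uniformly within $\gamma$ of one of them. Moreover,*

$$\mathrm{fat}_\gamma(\mathcal N)\le12\,WL\log\frac{43W}L+6\,W\log\frac{120W}\gamma .$$

The proof compares two assignments of weights. If an expression $X$ has the values $X$ and $X'$ under them, we write $\Delta(X)=|X-X'|$. For factors in $[0,1]$ we have $\Delta(\prod X_i)\le\sum\Delta(X_i)$.

A small power of a linear unit behaves like a norm. A large power behaves like a product, and the following lemma makes this precise.

**Lemma 6.** *Let $y,y'\in(0,1]$ and $\nu,\nu'>0$. Then*

$$\Delta(e^{-2\nu(1-y)})\le10\big(\Delta(y^\nu)+\Delta(y)+\Delta(e^{-\nu})\big). \tag{2}$$

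*If $\nu,\nu'\ge1$, then also*

$$\Delta(y^\nu)\le10\big(\Delta(e^{-\nu(1-y)})+\Delta(y)+\Delta(e^{-\nu})\big). \tag{3}$$

*Proof.* Both claims are trivial if $\Delta(y)\ge1/10$. Otherwise $y,y'\le1/e$ or $y,y'\ge1/4$. For bases $g,g'\in(0,1]$ and exponents $\kappa,\kappa'\in[1,2]$, the mean value theorem gives

$$\Delta(g^\kappa)\le2\Delta(g)+\Delta(\kappa). \tag{4}$$

Suppose that $y,y'\le1/e$. Then (2) follows from (4) with $g=e^{-\nu}$ and $\kappa=2(1-y)$. For $\nu\ge1$, the partial derivatives of $y^\nu$ are bounded by $\nu y^{\nu-1}\le\nu e^{1-\nu}\le1$ and $y^\nu\ln(1/y)\le e^{-\nu}$. Hence $\Delta(y^\nu)\le\Delta(y)+\Delta(e^{-\nu})$, which gives (3).

Suppose that $y,y'\ge1/4$. On $[1/4,1]$ the function

$$\rho(y)=\frac{\ln(1/y)}{1-y}=\sum_{i\ge0}\frac{(1-y)^i}{i+1}$$

satisfies $1\le\rho\le\rho(1/4)<2$, and its derivative has absolute value less than 3. We have

$$e^{-2\nu(1-y)}=(y^\nu)^{2/\rho(y)},\qquad y^\nu=(e^{-\nu(1-y)})^{\rho(y)}.$$

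Both outer exponents lie in $[1,2]$ and change by at most $6\Delta(y)$. So (4) gives (2) and (3). □

*Proof (Theorem 5).* Call a monotone assignment *interior* if all weights are positive and those of each linear unit sum to less than 1. On the given points, every monotone assignment can be approximated by interior ones. To see this, first perturb the weights of the linear units, using that a product unit with fixed exponents is continuous on the closed unit cube. All node values are then positive, so the exponents can be perturbed too. A finite union of closed balls is closed, so it suffices to cover the interior assignments.

The *parameters* of an interior assignment are the following positive numbers, of which there are at most $3W$:

- every weight $w_i$;
- the number $\beta_i=\ln(1/w_i)$ for every weight of a linear unit;
- the slack $\sigma=1-\sum_iw_i$ of every linear unit.

A *term* is a nonnegative constant times a product of parameters. For a term $\mu$ and $t\in(0,1)$, the condition $e^{-\mu}\ge t$ defines a closed halfspace in the logarithms of the parameters.

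We build a tree whose vertices are labelled by pairs $(v,\omega)$, where $v$ is a node and $\omega$ is a term. The root is labelled by the output node and the term 1. Let $v$ be a unit with predecessors $v_1,\dots,v_p$ and weights $w_1,\dots,w_p$. For each $i$, the vertex $(v,\omega)$ has

- the child $(v_i,\omega w_i)$, if $v$ is a product unit;
- the three children $(v_i,\omega)$, $(v_i,\omega w_i/2)$, and $(v_i,1)$, if $v$ is a linear unit.

To bound the number $T$ of vertices, give each node the length of the longest path ending in it as its rank. Let $W_l$ count the connections entering nodes of rank $l$. A vertex is determined by a path to the output node and one of at most three choices for each of its connections. Since a path enters each rank at most once,

$$T\le\prod_{l=1}^L(1+3W_l)\le(1+3W/L)^L\le(4W/L)^L.$$

Fix one of the $m$ points. To a leaf $(v,\omega)$, where $v$ has the value $x$, we attach the term $\omega\ln(1/x)$. To a vertex $(v,\omega)$ with a linear unit $v$, we attach the terms

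$$\omega,\quad\omega\sigma,\qquad\text{and}\qquad\beta_i,\quad\omega\beta_i,\quad\omega w_i/2\qquad(1\le i\le p).$$

Such a vertex has $3p$ children, so at most $3T$ terms are attached in total.

**Claim 7.** *Suppose that two interior assignments satisfy $\Delta(e^{-\mu})\le\varepsilon$ for every attached term $\mu$, and agree on whether $\mu\le1$. Then their outputs differ by at most $2\cdot111^LT\varepsilon$.*

Let $y_v$ be the value of node $v$, and put $D(v,\omega)=\Delta(y_v^\omega)$. At a leaf we have $D\le\varepsilon$. We show that every other vertex satisfies

$$D(v,\omega)\le110\sum_{\text{children }c}\big(D(c)+\varepsilon\big). \tag{5}$$

Write $y$ and $y_i$ for the values of $v$ and $v_i$. For a product unit, $y^\omega=\prod_iy_i^{\omega w_i}$, and (5) is immediate.

Let $v$ be a linear unit with $\omega,\omega'\le1$, say $\omega'\le\omega$. Then $y^\omega=\|z\|_{1/\omega}$ for the vector $z$ with components $z_i=e^{-\omega\beta_i}y_i^\omega$. The standard comparison of norms on $\mathbb R^p$ gives

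$$p^{-(\omega-\omega')}\|z\|_{1/\omega}\le\|z\|_{1/\omega'}\le\|z\|_{1/\omega}\le1.$$

So these two norms of $z$ differ by at most $(\omega-\omega')\ln p\le e\varepsilon\ln p\le p\varepsilon$. By the triangle inequality,

$$D(v,\omega)\le p\varepsilon+\|z-z'\|_1\le\sum_i\big(D(v_i,\omega)+2\varepsilon\big),$$

which implies (5).

Let $v$ be a linear unit with $\omega,\omega'>1$. We use the identity

$$e^{-\omega(1-y)}=e^{-\omega\sigma}\prod_ie^{-\omega w_i(1-y_i)}.$$

Applying (2) with $\nu=\omega w_i/2$ to the factors of the product yields

$$\Delta(e^{-\omega(1-y)})\le\varepsilon+10\sum_i\big(D(v_i,\omega w_i/2)+D(v_i,1)+\varepsilon\big).$$

Since $w_i=e^{-\beta_i}$, we also have $\Delta(y)\le\sum_i(D(v_i,1)+\varepsilon)$. Now (3) gives

$$D(v,\omega)\le20\varepsilon+110\sum_i\big(D(v_i,\omega w_i/2)+D(v_i,1)+\varepsilon\big).$$

As there are $3p$ children, this proves (5).

By (5), the value of $D+\varepsilon$ at a vertex is at most 111 times the sum of its values at the children. It is at most $2\varepsilon$ at each leaf, and the tree has height at most $L$. This proves Claim 7.

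Put $q=\lceil2\cdot111^LT/\gamma\rceil$. For each of the $m$ points and each attached term $\mu$, record which of the conditions

$$e^{-\mu}\ge t,\qquad t\in\{1/q,\ 2/q,\ \dots,\ (q-1)/q,\ 1/e\},$$

are satisfied. By Claim 7 with $\varepsilon=1/q$, two assignments with the same record have outputs within $\gamma$ on all $m$ points. The conditions are at most $3Tqm$ halfspaces in dimension at most $3W$. So there are at most $(3Tqm+1)^{3W}$ records, and

$$3Tqm+1\le\frac{10m}\gamma\,111^LT^2\le\frac{10m}\gamma\Big(\frac{43W}L\Big)^{2L}.$$

Choosing one assignment for each record proves the first assertion.

Finally, suppose that $m$ points are $\gamma$-shattered. Functions realizing different dichotomies differ by at least $2\gamma$ at some point. The first assertion, applied with $\gamma/2$, therefore gives

$$m\le6WL\log(43W/L)+3W\log(20m/\gamma).$$

Substituting $\log m\le m/(6W)+\log(6W)$ and solving for $m$ completes the proof. □

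**Corollary 8.** *Let $L\ge3$, $W\ge40L$, and $(L/W)^L\le\gamma<1/2$. The maximum of $\mathrm{fat}_\gamma(\mathcal N)$ over networks with at most $W$ weights and depth at most $L$ is*

$$\Theta\big(WL\log(W/L)\big),$$

*with absolute constants. For $L\ge9$, this order is attained with two input nodes. Without a bound on the depth, the maximum is $\Theta(W^2)$ for $2^{-W}\le\gamma<1/2$.*

*Proof.* The upper bounds follow from Theorem 5, since $\log W\le L\log(2W/L)=O(W)$ for $1\le L\le W$. For $L\ge9$ the lower bound is Theorem 1. For $3\le L\le8$, use Theorem 2 with the largest $r$ such that $4r2^r\le W$. For unrestricted depth, take $L=\lfloor W/40\rfloor$ in Theorem 1. □

Theorem 1 uses two inputs, fractional exponents, and points near the boundary of the unit square. None of these can be dropped. Part (b) below is the usual argument for convex combinations (compare [11]).

**Proposition 9.** *For monotone networks of any size and depth with $n$ input nodes, the fat-shattering dimension at margin $\gamma$ is*

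*(a) at most $1/(2\gamma)$ if $n=1$;*

*(b) $O(n/\gamma^2)$ if all exponents on connections between units are integers;*

*(c) at most $(1+\ln(1/\delta)/\gamma)^n$ on inputs from $[\delta,1-\delta]^n$, where $0<\delta<1/2$.*

*Proof.* (a) The functions are nondecreasing, so the witnesses of consecutive points increase by at least $2\gamma$. They all lie in $[\gamma,1-\gamma]$.

(b) By induction, each node computes a finite sum $\sum_\alpha c_\alpha x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ with $\alpha_i\ge0$, $c_\alpha\ge0$, and $\sum_\alpha c_\alpha\le1$. Each of these products is the average, over $t\in(0,1)$, of the indicator of the set where it is at least $t$. Such a set is a halfspace in the coordinates $\ln x_i$.

For $m$ points with independent uniform signs and a set system of VC dimension $d$, the expected maximum of the signed sum over a set is $O(\sqrt{dm})$ [5, Section 3]. Averaging does not increase this maximum. On the other hand, a class that $\gamma$-shatters the points has expected maximum at least $\gamma m$. Hence $\gamma m=O(\sqrt{nm})$.

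(c) Induction and Jensen's inequality give $f(x_1^c,\dots,x_n^c)\ge f(x)^c$ for $c\ge1$. Suppose that the coordinates $\ln\ln(1/x_i)$ of two points $x,x'$ differ by at most $t$. Then monotonicity gives $f(x')\ge f(x)^{\exp(t)}\ge f(x)-t$. So the points of a $\gamma$-shattered set are at least $2\gamma$ apart in the maximum norm of these coordinates. Each coordinate ranges over an interval of length at most $2\ln(1/\delta)$. □

## 5 Exact Dimension of Single Product Units

We now allow inputs of either sign. As in [14], the exponent of a negative input must be an integer. The exponent of a zero input must be nonnegative. To shatter a set, we use only weights that are admissible on all its points.

Theorem 5 and Corollary 6 of [14] state that a product unit with $n$ inputs, and the class of monomials in $n$ variables, have VC dimension and pseudo dimension $n$. The upper bound $n$ is correct for positive inputs. For negative inputs, the proof does not count the dichotomies that arise from changing the parities of the exponents. These double the dimension.

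**Theorem 10.** *On $\mathbb R^n$, a product unit has pseudo dimension $2n$, and VC dimension $2n$ for the output threshold $1/5$. The same holds for the class of monomials.*

*Proof.* For each $i$, take the two points obtained from $(1,\dots,1)$ by changing the $i$-th coordinate to $-1$ and to $1/2$. The outputs on them are $(-1)^{w_i}$ and $2^{-w_i}$. With threshold $1/5$, the exponents $w_i=1,2,3,4$ give the labels $(0,1)$, $(1,1)$, $(0,0)$, $(1,0)$. So monomials shatter these $2n$ points.

Conversely, let $S$ be shattered with witnesses $r_x$. To *pin* a point $x$ means to prescribe $f(x)\ge r_x$ if $r_x>0$, and $f(x)<r_x$ otherwise. This forces $f(x)$ to be nonzero and fixes its sign. The points that are not pinned are still shattered by the weights that obey these prescriptions.

Let $Z$ be the set of coordinates that vanish at some point of $S$, and put $n'=n-|Z|$. By pinning at most $|Z|$ points we force $w_i=0$ for all $i\in Z$. We then discard these coordinates.

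Assign to each remaining point the vector in $\mathbb F_2^{n'}$ that marks its negative coordinates. The sign of the output is determined by the inner product of this vector with the parities of the integer exponents. Pin at most $n'$ points whose vectors span all these vectors. This fixes the sign of the output at every remaining point.

At each point left, the condition $f(x)\ge r_x$ now reads $\pm\exp(\sum_iw_i\ln|x_i|)\ge r_x$ with a fixed sign. It defines a closed halfspace in $w\in\mathbb R^{n'}$. All patterns must occur, so at most $n'$ points are left. Hence $|S|\le|Z|+2n'\le2n$. □

## 6 Conclusions

We have determined the largest fat-shattering dimension of monotone product unit networks up to a constant factor, for every depth $L\ge3$ and all margins that are not exceedingly small. The superlinear bound of [14] survives monotonicity, small weights, and margins close to 1/2. Within this class it cannot be improved at fixed depth, and it grows to $\Theta(W^2)$ as the depth increases. The effect is specific to real exponents: the same networks with integer exponents obey a bound that is independent of their size.

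The VC dimension itself is not determined by these results, and one negative weight already removes the benefit of a margin. Suppose that a monotone network $f$ shatters a set with threshold $t\in(0,1]$. Choose $t_0\in(0,t)$ above all outputs below $t$ that occur, and put $M'=t_0^{-M}$. For large $M$, the network $(1-f^M)^{M'}$ shatters the same set with any prescribed margin below 1/2. Extending Theorem 5 to a single negative weight would thus bound the VC dimension of all monotone networks.

With many negative weights, cancellation is a further obstacle. Frijio [9] has recently shown that sums of products of sparse polynomials can have superpolynomially many real roots. We leave open whether the VC dimension of monotone product unit networks is $O(W^2)$.
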